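# What Stochastic Approximation with Max-Norm Projections Estimates on a Continuum of States, with Consequences for the Q-Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic approximation method of Kunnumkal and Topaloglu, which keeps its iterates monotone through max-norm projections, when the states form an interval and no state is ever sampled twice. The projection is then the only way in which information passes between states. We show that the method still converges almost surely, with two differences from the finite case. First, among regularly varying step sizes with negative index, convergence from every initial point holds if and only if the sum of the squared step sizes is *infinite*. Second, the limit is not the expectation in general. It is a nonlinear functional of the noise distribution, which we identify as the critical level of a Hammersley process with weights of both signs. This functional equals the expectation for symmetric noise, but it can exceed the expectation of nonnegative noise by an arbitrarily large factor. We then show that the projected Q-learning algorithm converges to the solution of an optimality equation in which this functional replaces the expectation.

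---

Stochastic approximation methods with lookup tables learn the value of a state by visiting it many times. When the values are known to be monotone, a projection can carry each observation over to other states. The benefit should be greatest when there are many more states than samples. The existing convergence results for such projections do not cover this regime, since they fix a finite set of states and visit each one infinitely often.

In this paper, we ask what the max-norm projection learns on its own. We run the method on the interval $[0,1]$, where the unprojected method would change its initial estimate at only countably many points. We determine the step sizes under which the method converges and identify its limit. The noise may have any distribution whose support is a bounded interval.

The closest earlier work is in two papers. The first is Kunnumkal and Topaloglu [2010], who give a closed form max-norm projection, show that it preserves order, and prove convergence to the expectation and to the optimal Q-factors on finite state spaces. Their proof compares the projected method with the unprojected one. We rely on their order preserving property throughout, but their comparison is not available on a continuum. The second is Jiang and Powell [2015], who prove convergence on finite partially ordered state spaces for a related update; see also Papadaki and Powell [2002] and Topaloglu and Powell [2003]. On an interval, their update agrees with ours after doubling the step size, so our results describe it as well.

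There are convergent Q-learning algorithms for continuous states, such as those of Szepesvári and Smart [2004] and Shah and Xie [2018]. They average observations over neighborhoods chosen by the user. Here, the set of states affected by an observation depends on the size and sign of that observation. Informally, an update of height $d$ moves an area of order $d^2$. This suggests why the squared step sizes matter and why large observations receive too much weight.

Our analysis is also related to interacting particle systems. When all updates are upward, the process underlying the method is that of Hammersley [1972] and Aldous and Diaconis [1995], in the weighted form described by Cator and Pimentel [2011]. Symmetric updates of a single size lead to a stick process of the kind studied by Ekhaus and Seppäläinen [1996]. With general weights of both signs, we have neither a last passage formula nor an explicit invariant distribution. The recursion mixes maxima and minima, as in the percolation games of Garnier and Ziliotto [2023]. Two of our tools are adapted from familiar ones. Lemma 4 is an exponential inequality in the spirit of Maurey [1991] and Wu [2000], and the comparison with smooth functions in Appendix B follows the approach of Barles and Souganidis [1991] to monotone schemes. The main difficulty is to exclude a whole interval of levels at which the method stalls.

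Our contributions are threefold. 1) We prove almost sure convergence on a continuum under a necessary and sufficient condition on the step sizes. 2) We characterize the limit and bound it between constant multiples of the weak $L^2$ norm and the $L^2$ norm of nonnegative noise. 3) We identify the limit of the projected Q-learning algorithm and show that its greedy policy can be arbitrarily far from optimal.

Section 1 treats the stochastic approximation method, Section 2 treats the Q-learning algorithm and Section 3 works out an example.

## 1 The Stochastic Approximation Method on a Continuum

We use "increasing" in the weak sense, write $\|\cdot\|$ for the supremum norm and abbreviate "with probability 1" as w.p.1. We call a random variable, or its distribution, *regular* if its support is a compact interval, possibly a single point. For an increasing function $u$ on an interval, we define the increasing function

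$$
[\Pi_{X,M}\,u](x)=\begin{cases}\min\{u(x),M\}&\text{if }x<X\\ M&\text{if }x=X\\ \max\{u(x),M\}&\text{if }x>X.\end{cases}\tag{1}
$$

**Algorithm 1**

(1) Start with a bounded increasing function $v_1$ on $[0,1]$ and $k=1$.

(2) Observe a state $X_k$ and a sample $\eta_k$. Let $z_k(x)=v_k(x)+\alpha_k\,\mathbf 1(x=X_k)\,[\eta_k-v_k(x)]$.

(3) Let $v_{k+1}=\Pi_{X_k,M_k}v_k$, where

$$M_k=v_k(X_k)+\frac{\alpha_k}{2}\,[\eta_k-v_k(X_k)].\tag{2}$$

(4) Replace $k$ by $k+1$ and return to Step 2.

We let $\omega$ be uniformly distributed on a unit cube $\Omega$ of any finite dimension and use the following assumptions.

**(A1)** The pairs $(X_k,\omega_k)$ are independent and uniform on $[0,1]\times\Omega$. We have $\eta_k=q(X_k,\omega_k)$ for a continuous function $q$.

**(A2)** The step sizes $\alpha_k\in(0,1]$ are deterministic. For some $\beta>0$, we have $\lim_{s\to\infty}\alpha_{\lceil\rho s\rceil}/\alpha_{\lceil s\rceil}=\rho^{-\beta}$ for all $\rho>0$.

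**(A3)** We have $\sum_k\alpha_k^2=\infty$.

By (A1), each $q(x,\omega)$ is regular. Every regular distribution arises in this way, since its quantile function is continuous. Under (A2), the limit is locally uniform in $\rho$ and $\alpha_k=k^{-\beta+o(1)}$; see Theorems 1.5.2 and 1.5.6 in Bingham, Goldie, and Teugels [1987]. For $\alpha_k=k^{-\beta}$, (A3) means that $\beta\le1/2$.

Step 3 is a max-norm projection of $z_k$ onto the increasing functions. Indeed, $v_k$ is continuous at $X_k\in(0,1)$ w.p.1. Every increasing function is therefore at distance at least $|z_k(X_k)-v_k(X_k)|/2$ from $z_k$, and $v_{k+1}$ attains this distance.

The next two propositions are our main results.

**Proposition 1** *Each regular random variable $\eta$ has an associated number $\theta\{\eta\}$, depending only on its distribution, such that the following statements hold under (A1) and (A2).*

(1) *If (A3) holds and $\bar\theta(x)=\theta\{q(x,\omega)\}$ is increasing in $x$, then, for every $v_1$, the iterates $v_k$ converge to $\bar\theta$ uniformly on compact subsets of $(0,1)$ w.p.1.*

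(2) *If (A3) fails and $v_1$ is a sufficiently negative constant, then, with probability at least $1/2$, we have $v_k\le\min q-1$ for all $k$.*

**Proposition 2** *The functional $\theta$ has the following properties.*

(1) *It is increasing in the usual stochastic order and satisfies $\theta\{a\eta+b\}=a\,\theta\{\eta\}+b$ for all $a,b\in\Re$. In particular, $\theta\{\eta\}=\mathbb E\{\eta\}$ when $\eta$ is symmetric.*

(2) *There is a universal constant $c_0>0$ such that every regular $\eta\ge0$ satisfies*

$$c_0\,\sup_{y>0}\,y\sqrt{\mathbb P\{\eta\ge y\}}\;\le\;\theta\{\eta\}\;\le\;3\sqrt{\mathbb E\{\eta^2\}}.\tag{3}$$

Thus, $\bar\theta$ is increasing whenever $q$ is increasing in $x$. The endpoints have to be excluded from Proposition 1, since w.p.1 $v_k(1)$ never decreases and $v_k(0)$ never increases.

Proposition 1 also describes the original method on $n$ states. Run Algorithm 1 of Kunnumkal and Topaloglu [2010] with states $J_k=\lceil nX_k\rceil$, a constant initial vector, and bounds $L,U$ that enclose this constant and the range of $q$. Fix $x\in(0,1)$. With probability $1-O(k^2/n)$, the indices $1,n,\lceil nx\rceil,J_1,\dots,J_k$ are at mutual distance at least two. On this event, each updated component equals both of its neighbors just before the update. Their projection then reduces to (1) and (2), and their iterate at $\lceil nx\rceil$ equals $v_k(x)$. Under the assumptions of Part 1, it therefore converges in probability to $\bar\theta(x)$ whenever $k\to\infty$ and $k^2/n\to0$.

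The next three subsections prove the first parts of Propositions 1 and 2. Appendices C and D prove the second parts.

### 1.1 Preliminary Results

A *push* of size $d$ at $X$ replaces $u$ by $T_{X,d}u=\Pi_{X,u(X)+d}\,u$. The following facts are immediate from (1).

**(O1)** The function $\Pi_{X,M}u$ is increasing in $u$ and $M$, so $T_{X,d}u$ is increasing in $u$ and $d$. Pushes commute with adding constants, and $\|T_{X,d}u-u\|\le|d|$.

**(O2)** A push at $X$ cannot lower $u$ to the right of $X$ or raise it to the left of $X$.

**(O3)** If the push changes $u(x)$, then $|u(X)-u(x)|<|d|$ and the new value is $u(X)+d$. If $X>x$ and $u(x)$ does not change, then nothing changes to the left of $x$.

We compare Algorithm 1 with the following process, whose push sizes do not depend on its current value.

**Algorithm 2**

(1) Start with an increasing function $w_0=u$ on a compact interval $I$.

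(2) Take a Poisson process of unit intensity on $I\times(0,\infty)$. Give its points independent sizes with distribution $G$ on $[-1,1]$.

(3) At each point $(X,s)$ with size $d$, let $w_s=T_{X,d}\,w_{s-}$.

By (O1) and (O2), extending $I$ to the left raises the process on the original interval, and extending $I$ to the right lowers it. The reflection $u(x)\mapsto-u(-x)$ reverses the signs of all sizes. We say that $u$ has slope at least $\sigma$ if $u(x)-\sigma x$ is increasing.

**Lemma 3** *Let $u$ have slope at least $\sigma>0$. The following statements hold even if the sizes are arbitrary dependent random variables in $[-1,1]$.*

(1) *For $x\in I$ and $K\ge0$, we have*
$$\mathbb P\Big\{\sup_{s\le t}|w_s(x)-u(x)|>K\Big\}\le2\sum_{n>K}\Big(\frac{e^2t}{\sigma n}\Big)^n.$$
*The right side is at most $4e^{-K}$ when $K\ge e^3t/\sigma$.*

(2) *There is a constant $A_0(\sigma)$ with the following property. Let $A\ge\max\{t^4,A_0(\sigma)\}$ be an integer with $[-A,A]\subset I$. Let $w'$ be the process on $[-A,A]$ with the same initial values, points and sizes there. Then $\mathbb P\{w_t(0)\ne w_t'(0)\}\le A^{-4}$ and $\mathbb E|w_t(0)-w'_t(0)|\le1/A$.*

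**Proof** The first part counts increasing chains of Poisson points. The second part bounds the speed at which a disagreement moves inward. Appendix A contains the argument. □

Let $u$ be defined on $\Re$ with slope at least $\sigma$. By Part 2 and the Borel-Cantelli lemma, the value $w_t(0)$ computed on $[-A,A]$ is eventually constant as the integer $A$ grows. We denote this value by $Z_t^G(u)$. Part 1 bounds exponential moments of all orders uniformly in $A$, so these moments converge as well. In the setting of Part 2, we have

$$\mathbb E|w_t(0)-Z_t^G(u)|\le2/A.\tag{4}$$

For $\mu\in\Re$, let $G^\mu$ have density $e^{\mu\operatorname{sgn}d}/z$ with respect to $G$, where $z$ is the normalizing constant. We have $(G^\mu)^{-\mu}=G$. The next lemma shows that this change of distribution pays for the fluctuations of the process, however long it runs. Subscripts on expectations indicate the size distribution.

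**Lemma 4** *For all $u$, $x$, $t$ and $\mu$, we have $\mathbb E_{G^\mu}\{e^{-\mu w_{zt}(x)}\}\le e^{-\mu\,\mathbb E_G\{w_t(x)\}}$.*

**Proof** Let $f(s,u)=\mathbb E_G\{w_{t-s}(x)\mid w_0=u\}$ and $\Delta=f(s,T_{X,d}u)-f(s,u)$. By (O1), we have $\Delta=\rho\operatorname{sgn}d$ for some $\rho\in[0,1]$. The backward equation gives $\partial_sf=-\iint\Delta\,\mathrm dG\,\mathrm dX$.

Under $G^\mu$, the process $s\mapsto w_{zs}$ has jump intensity $e^{\mu\operatorname{sgn}d}\,\mathrm dG\,\mathrm dX$. Hence, the drift of $e^{-\mu f(s,w_{zs})}$ is

$$e^{-\mu f}\iint\Big[\mu\Delta+e^{\mu\operatorname{sgn}d}\,(e^{-\mu\Delta}-1)\Big]\,\mathrm dG\,\mathrm dX.$$

With $a=\mu\operatorname{sgn}d$, the term in brackets equals $\int_0^\rho a\,[1-e^{a(1-r)}]\,\mathrm dr\le0$. The jumps are bounded and occur at a finite constant rate, so $e^{-\mu f(s,w_{zs})}$ is a supermartingale. Comparing $s=0$ with $s=t$ gives the result. □

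We write $\preceq$ for the stochastic order and $G+\delta$ for a translate of $G$. If $G$ is regular and $\delta>0$, then

$$G-\delta\preceq G^\mu\preceq G+\delta\qquad\text{for all sufficiently small }|\mu|.\tag{5}$$

Indeed, $G^\mu$ has the same support as $G$ and tends to $G$ in total variation, while the intervals of length $\delta$ inside the support have probabilities bounded away from zero.

Let $u_\kappa(y)=y-\kappa|y|$ and $m_G(t)=\mathbb E\{Z_t^G(u_0)\}$. We say that $G$ is *rising* if $\limsup_{t\to\infty}m_G(t)/\log t=\infty$, and *falling* if $\liminf_{t\to\infty}m_G(t)/\log t=-\infty$. For $\mu>0$, we say that $G$ is *$\mu$-lifting* if

$$\mathbb E\{e^{-\mu Z_t^G(u_\kappa)}\}<\kappa/20\qquad\text{for some }t>0\text{ and }\kappa\in(0,1/2].\tag{6}$$

We apply these terms to random variables through their distributions. By (O1), rising and lifting are preserved when $G$ increases stochastically. For regular $\eta$ with values in $[0,1]$, we define

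$$\theta_-\{\eta\}=\sup\{c\in[0,1]:\eta-c\text{ is rising}\},\qquad\theta_+\{\eta\}=\inf\{c\in[0,1]:\eta-c\text{ is falling}\},\tag{7}$$

where $\sup\emptyset=0$ and $\inf\emptyset=1$. Reflection gives $\theta_+\{\eta\}=1-\theta_-\{1-\eta\}$. We will show that the two numbers in (7) coincide.

**Lemma 5** *If $0\le c<\theta_-\{\eta\}$, then $\eta-c$ is $\mu$-lifting for all sufficiently small $\mu>0$.*

**Proof** Choose $c'>c$ such that the distribution $G$ of $\eta-c'$ is rising. By (5), it suffices to show that $G^\mu$ is $\mu$-lifting for every $\mu>0$.

For large $t$, let $A=\lceil t^4\rceil$ and $\kappa=1/A$. The function $y-\kappa(|y|-A)^+$ has slope at least $1/2$, agrees with $u_0$ on $[-A,A]$ and is at most $u_\kappa+1$. Thus, (4) gives $\mathbb E\{Z_t^G(u_\kappa)\}\ge m_G(t)-2$. Lemma 4 then yields

$$\mathbb E\{e^{-\mu Z_{zt}^{G^\mu}(u_\kappa)}\}\le e^{-\mu[m_G(t)-2]}.$$

Since $G$ is rising, the right side is less than $1/(20\lceil t^4\rceil)$ for some large $t$. □

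### 1.2 Uniqueness of the Critical Level

In this subsection, we exclude an interval of levels $c$ at which $\eta-c$ is neither rising nor falling. Such an interval would keep the process within a logarithmic distance of its initial condition. It would also force the value at some state to stay unchanged for a long time. The next lemma makes these two conclusions incompatible.

We let $V$ denote Algorithm 2 on $[0,1]$ with $V_0=0$.

**Lemma 6** *If $G$ is not the point mass at zero, then $R(s)=\mathbb E\{V_s(1)-V_s(0)\}$ satisfies $R(s)/\log s\to\infty$.*

**Proof** By (O2), $V_s(1)$ increases and $V_s(0)$ decreases with $s$ w.p.1. Fix $b>0$ and let $\tau$ be the first integer time at which $V(2/3)-V(1/3)\ge2b$.

We claim that $\tau$ is finite w.p.1. By reflection, we may assume that $G([\epsilon,1])>0$ for some $\epsilon>0$. With a fixed positive probability, a unit time interval contains exactly $\lceil2b/\epsilon\rceil$ points, which have increasing positions in $(1/3,2/3)$ and sizes at least $\epsilon$. These points create the required difference from any state, which proves the claim.

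Choose $t_0$ with $\mathbb P\{\tau\le t_0\}\ge1/2$ and let $\tau'=\min\{\tau,t_0\}$. After $\tau'$, the process on $[2/3,1]$ is at least $V_{\tau'}(2/3)$ plus a new process started from zero on that interval. On $[0,1/3]$, it is at most $V_{\tau'}(1/3)$ plus a new process started from zero there. After time $3s$, each new process is distributed as $V_s$ with its domain rescaled. Therefore,

$$R(t_0+3s)\ge\mathbb E\{V_{\tau'}(2/3)-V_{\tau'}(1/3)\}+R(s)\ge b+R(s).$$

It follows that $R(4s)\ge R(s)+b$ for $s\ge t_0$, so $\liminf R(s)/\log s\ge b/\log4$. Since $b$ is arbitrary, the result follows. □

**Lemma 7** *For every regular $\eta$ with values in $[0,1]$, we have $\theta_+\{\eta\}\le\theta_-\{\eta\}$.*

**Proof** Suppose otherwise. Choose $c$ and $\delta>0$ such that $[c-2\delta,c+2\delta]\subset(\theta_-,\theta_+)$ and $\mathbb P\{\eta=c\}<1$. Let $G_h$ be the distribution of $\eta-c+h$. Then $G_{2\delta}$ is not rising and $G_{-2\delta}$ is not falling. Using Lemma 3 for bounded times, we obtain a constant $C$ with

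$$m_{G_{2\delta}}(s)\le C\log(s+2),\qquad m_{G_{-2\delta}}(s)\ge-C\log(s+2)\qquad\text{for all }s\ge0.$$

Apply Lemma 6 to $G_0$. After a reflection if necessary, we have $\mathbb E\{V_N(1)\}/\log N\to\infty$ along a sequence of integers $N$. We take $N$ large in this sequence and set $t=N^5$ and $A=t^5$.

Place Poisson points on $[-2A,2A]\times(0,t]$ with sizes drawn from $G_0$. For $h\in[0,\delta]$, let $w^h$ start from $u_0$ and use these points with $h$ added to every size. We construct two events whose probabilities tend to one and show that they cannot both occur.

**Step 1** By (5), we can fix $\mu\in(0,1]$ with $(G_\delta)^\mu\preceq G_{2\delta}$ and $(G_0)^{-\mu}\succeq G_{-2\delta}$. We apply Lemma 4 to $(G_\delta)^\mu$ with parameter $-\mu$, and to $(G_0)^{-\mu}$ with parameter $\mu$. The time changes are by factors in $[1/e,e]$. By (4) and translation invariance, there is a constant $C'$ independent of $N$ such that

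$$\mathbb E\{e^{\mu[w_s^\delta(x)-x]}\}\le N^{C'},\qquad\mathbb E\{e^{-\mu[w_s^0(x)-x]}\}\le N^{C'}$$

for $|x|\le A$ and $s\le t$. We use Markov's inequality at integer values of $x$ and $s$, followed by monotonicity in $x$ and $h$. With $W=C''\log N$ for a suitable constant $C''$, the event

$$|w_s^h(x)-x|\le W\qquad\text{for all }|x|\le A,\ s\in\{0,\dots,t\},\ h\in[0,\delta]\tag{8}$$

has probability tending to one.

**Step 2** Divide $[0,t]$ into $N$ *periods* of length $N^4$, and each period into $N^3$ *trials* of length $N$. For a state $x$ and a trial, run Algorithm 2 from zero on $[x-1,x]$, using the points of that trial with their unshifted sizes. The trial *succeeds at $x$* if the final value at $x$ exceeds $2W+1$.

This final value is distributed as $V_N(1)$. For large $N$, its mean is at least $2W+2$. Its second moment is at most $2N^2$, since it is bounded by the number of points. By the Cauchy-Schwarz inequality, each trial succeeds with probability at least $1/(2N^2)$. All trials in a period therefore fail at a given $x$ with probability at most $e^{-N/2}$.

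The *candidates* for a period are zero and the positions in $[-A,A]$ of the points arriving after that period. They are independent of the points in the period, and their expected number is at most $1+2At$. With probability at least $1-N(1+2At)e^{-N/2}$, every period thus has a successful trial at each of its candidates.

**Step 3** Consider a realization in both events, with no point at an integer time. For fixed $h$, we trace the value $w_t^h(0)$ backward. Put $(x_0,s_0)=(0,t)$. Let $s_{i+1}$ be the last time before $s_i$ at which $w^h(x_i)$ changes, and let $x_{i+1}$ be the position of the push at that time. We stop at the first index $n$ for which no such time exists and put $s_{n+1}=0$.

The value $w^h(x_i)$ equals a constant $y_i$ on $[s_{i+1},s_i)$. Writing $d_i$ for the unshifted size of the point $(x_i,s_i)$, (O3) gives

$$y_0=w_t^h(0),\qquad y_i=y_{i+1}+d_{i+1}+h,\qquad y_n=x_n.$$

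The values of the process at zero and at the positions of the points form finitely many continuous piecewise affine functions of $h$. After removing finitely many values of $h$, each remaining interval has the property that any two of these functions are either identical or nowhere equal on it. On such an interval, the traced chain does not depend on $h$, so $w_t^h(0)$ has derivative $n$. By (8), $w_t^\delta(0)-w_t^0(0)\le2W$. We can therefore fix $h$ with $n\le2W/\delta<N$.

Some period contains none of $s_1,\dots,s_n$. For some $i$, we then have $w^h(x_i)=y_i$ throughout this period, and either $i=0$ or the point $(x_i,s_i)$ arrives after it. Since $|y_i|\le W+n$, (8) and monotonicity give $|x_i|<A-1$. Thus, $x_i$ is a candidate, and some trial $(s,s+N]$ in the period succeeds at $x_i$.

By (8), we have $w_s^h(x_i-1)\ge y_i-2W-1$. During the trial, pushes to the left of $[x_i-1,x_i]$ do not lower the process on this interval. Pushes to its right have no effect on it by (O3), because $w^h(x_i)$ does not change. Comparison with the process of the trial gives

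$$w^h_{s+N}(x_i)>w_s^h(x_i-1)+2W+1\ge y_i,$$

which is a contradiction. □

### 1.3 Convergence Proof for Algorithm 1

The next lemma transfers the condition (6) to Algorithm 1.

**Lemma 8** *Assume that (A1)-(A3) hold and that $q$ and $v_1$ take values in $[0,1]$. Let $x_0\in[0,1)$, $c\in(0,1)$ and $\mu>0$. Suppose that finitely many open intervals $O_i$ cover $[x_0,1]$, and that there are $\mu$-lifting random variables $d_i(\omega)\in[-1,1]$ with*

$$q(x,\omega)-c\ge d_i(\omega)\qquad\text{for all }x\in O_i\cap[x_0,1],\ \omega\in\Omega.$$

*Then $\liminf_kv_k(x)\ge c$ w.p.1 for every $x\in(x_0,1]$.*

**Proof** With step size $a$, Algorithm 1 can be compared with Algorithm 2 on a window of width of order $a$ and over a time of order $1/a$. The condition (6) lets a smooth lower bound rise by order $a$ during this time, and hence by order $a^2$ per iteration. Appendix B carries out this argument. □

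We now prove the first parts of Propositions 1 and 2. Algorithm 1 commutes with increasing affine transformations of the values, so we may assume that $q$ and $v_1$ take values in $[0,1]$.

Let $0<c<c'<\inf_{y\ge x_0}\theta_-\{q(y,\omega)\}$. By uniform continuity, each $y\in[x_0,1]$ has a neighborhood on which $q(\cdot,\omega)-c\ge q(y,\omega)-c'$ for all $\omega$. By Lemma 5, the right side is $\mu$-lifting for all small $\mu$. We take a finite subcover and a common $\mu$, and apply Lemma 8. Repeating the argument for $1-v_k(1-x)$, we obtain, for $x_0<x<x_1$,

$$\inf_{y\ge x_0}\theta_-\{q(y,\omega)\}\le\liminf_kv_k(x)\le\limsup_kv_k(x)\le\sup_{y\le x_1}\theta_+\{q(y,\omega)\}\quad\text{w.p.1}.\tag{9}$$

The outer inequalities are trivial when the infimum is zero or the supremum is one.

Suppose first that $q$ does not depend on $x$ and write $\eta=q(x,\omega)$. By (9) and Lemma 7, we have $\theta_-\{\eta\}=\theta_+\{\eta\}$, and $v_k(1/2)$ converges to this number for every initial function and all step sizes satisfying (A2) and (A3). Undoing the normalization, we *define* $\theta\{\eta\}$ for every regular $\eta$ as this limit.

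The level $M_k$ is increasing in $v_k(X_k)$ and $\eta_k$, so (O1) shows that $\theta$ is increasing in the stochastic order. The algorithm commutes with increasing affine transformations and with the reflection $v(x)\mapsto-v(1-x)$. This proves Part 1 of Proposition 2.

For general $q$, these properties give $|\bar\theta(x)-\bar\theta(y)|\le\|q(x,\cdot)-q(y,\cdot)\|$, so $\bar\theta$ is continuous. If $\bar\theta$ is increasing, then the two ends of (9) are $\bar\theta(x_0)$ and $\bar\theta(x_1)$. Letting $x_0$ and $x_1$ tend to $x$ gives convergence at all rational $x\in(0,1)$ w.p.1. The iterates are increasing and their limit is continuous, so the convergence is uniform on compact subsets. This proves Part 1 of Proposition 1.

## 2 Consequences for the Q-Learning Algorithm

We consider a Markov decision problem with state space $[0,1]$, a finite action set $\mathcal A$ and discount factor $\lambda\in[0,1)$. Taking action $a$ in state $x$ costs $g^a(x,\omega)$ and leads to the state $f^a(x,\omega)$.

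### 2.1 The Limit of the Projected Q-Learning Algorithm

On an interval, the algorithm of Kunnumkal and Topaloglu [2010] takes the following form.

**Algorithm 3**

(1) Start with bounded increasing functions $\{Q_1^a:a\in\mathcal A\}$ and $k=1$.

(2) Observe a state-action pair $(X_k,A_k)$, its cost and the next state. Let
$$\eta_k=g^{A_k}(X_k,\omega_k)+\lambda\min_{b\in\mathcal A}Q_k^b(f^{A_k}(X_k,\omega_k)).$$

(3) Update $Q_k^{A_k}$ by Steps 2 and 3 of Algorithm 1 and leave the other functions unchanged.

(4) Replace $k$ by $k+1$ and return to Step 2.

**(B1)** The triples $(X_k,A_k,\omega_k)$ are independent and uniform on $[0,1]\times\mathcal A\times\Omega$.

**(B2)** The functions $g^a$ and $f^a$ are continuous, and increasing in $x$. Each $f^a$ takes values in $(0,1)$.

**(B3)** The step sizes satisfy (A2) and (A3).

The last condition in (B2) keeps the next state away from the endpoints, where Proposition 1 does not apply.

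**Proposition 9** *Under (B1)-(B3), the equation*

$$\hat Q^a(x)=\theta\Big\{g^a(x,\omega)+\lambda\min_{b\in\mathcal A}\hat Q^b(f^a(x,\omega))\Big\}\tag{10}$$

*has a unique continuous increasing solution. For every $a\in\mathcal A$, the iterates $Q_k^a$ converge to $\hat Q^a$ uniformly on compact subsets of $(0,1)$ w.p.1.*

The optimal Q-factors solve (10) with $\mathbb E$ in place of $\theta$. Algorithm 3 therefore finds them if and only if $\theta$ and $\mathbb E$ agree on all one step targets formed from the optimal Q-factors. Symmetry of these targets is sufficient.

### 2.2 Convergence Proof for Algorithm 3

We use a contraction argument in the manner of Tsitsiklis [1994]. By (B2) and Part 1 of Proposition 2, the right side of (10) preserves the complete space of continuous increasing functions and is a contraction with factor $\lambda$. This gives existence and uniqueness.

The iterates are bounded by $\max\{\|Q_1\|,\|g\|/(1-\lambda)\}$. Let $\mathcal K\subset(0,1)$ be any compact set containing the ranges of all $f^a$, and put

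$$D=\limsup_k\,\max_{a\in\mathcal A}\,\sup_{x\in\mathcal K}|Q_k^a(x)-\hat Q^a(x)|.$$

Let $q^a(x,\omega)$ be the expression in braces in (10). For every $D'>D$, there is a random $k_0$ such that $|\eta_k-q^{A_k}(X_k,\omega_k)|\le\lambda D'$ for $k\ge k_0$.

We fix $a$ and condition on the sequence of actions. The iterations $k_1<k_2<\cdots$ that use $a$ satisfy $k_j/j\to|\mathcal A|$ w.p.1, so their step sizes satisfy (A2) and (A3). Consider the runs of Algorithm 1 along these iterations with samples $q^a(X_k,\omega_k)$, started at any iteration from any integer constant. There are countably many runs, so by Proposition 1 they all converge to $\hat Q^a$ uniformly on $\mathcal K$ w.p.1.

By (O1), for $k\geq k_0$, the function $Q_k^a$ is at most $\lambda D'$ plus a run started at $k_0$ from a large constant. Likewise, it is at least $-\lambda D'$ plus a run started from a small constant. Hence $D\le\lambda D'$ for every $D'>D$, which forces $D=0$. This proves Proposition 9.

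## 3 An Example with Skewed Costs

Let $\Omega=[0,1]$ and $N\ge2$. The random variable $\omega^N$ has expectation $1/(N+1)$. Since $\mathbb P\{\omega^N\ge1/4\}\ge1/N$, the bounds in (3) give

$$\frac{c_0}{4\sqrt N}\le\theta\{\omega^N\}\le\frac{3}{\sqrt{2N+1}}.$$

Thus, the method returns a number of the order of the square root of the expectation.

Now consider two actions that both lead to the state $1/2$. The first costs $\omega^N$ and the second costs the constant $c_0/(8\sqrt N)$. By (10),

$$\hat Q^1-\hat Q^2=\theta\{\omega^N\}-\frac{c_0}{8\sqrt N}>0.$$

On every compact subset of $(0,1)$, the greedy policy of Algorithm 3 eventually takes the second action w.p.1. Its discounted cost is at least $c_0\sqrt N/8$ times the optimal cost, and this ratio is unbounded in $N$.

## 4 Conclusions

We showed that the max-norm projection alone is enough to make a stochastic approximation method converge when no state is visited twice. In this regime, the usual square summability condition on the step sizes is reversed, and the expectation is replaced by the critical level of a two-sided Hammersley process. The limits in the number of states and the number of iterations can therefore give different answers.

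Our results do not provide a rate of convergence or a closed form for $\theta$ under asymmetric noise. They assume a one-dimensional state and independent sampling. Connectedness of the support enters through (5), and we do not know whether Lemma 7 holds for every distribution with gaps in its support.

## A Appendix: Proof of Lemma 3

**Part 1** By (O1), replacing all sizes by one gives an upper bound. The resulting value at $(x,s)$ is the maximum of $u(x)$ and the numbers $u(X_1)+n$, over chains of $n$ points that arrive in order by time $s$ and have positions $X_1\le\dots\le X_n\le x$.

If this value exceeds $u(x)+K$, then some chain has $n>K$ and lies in $[x-n/\sigma,x]\times[0,t]$. The expected number of chains of length $n$ in a rectangle of area $B$ is

$$B^n/(n!)^2\le(e^2B/n^2)^n.\tag{11}$$

We take $B=nt/\sigma$, sum over $n>K$ and treat downward deviations by reflection. If $K\ge e^3t/\sigma$, then the bound is at most $2\sum_{n>K}e^{-n}\le4e^{-K}$.

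**Part 2** We may assume that $\sigma\le1$. Let $K=A^{1/3}$ and $\ell=\lceil(2K+1)/\sigma\rceil$. Let $E$ be the event that both processes remain within $K$ of $u$ at every integer in $[-A,A]$ up to time $t$. For large $A$, Part 1 gives $\mathbb P\{E^c\}\le8(2A+1)e^{-K}$.

On $E$, the values of either process at integers $j$ and $j+\ell$ in $[-A,A]$ differ by at least one. By (O3), a push at or to the right of $j+\ell$ changes nothing at or to the left of $j$. The reflected statement also holds.

Start a marker $r$ at $A-\ell$ and decrease it by $\ell$ whenever a point arrives in $(r,r+\ell]$. Define a marker $l$ symmetrically, starting at $-A+\ell$. On $E$, the two processes agree on $[l,r]$ as long as $l\le0\le r$. Indeed, a push inside $[l,r]$ has the same effect there on both processes, and a push outside has no effect on the updated interval.

Each marker jumps at rate $\ell$. The probability that either passes zero by time $t$ is therefore at most $2\exp(2\ell t+1-A/\ell)$. For large $A$, we have $\ell\le4A^{1/3}/\sigma$ and $t\le A^{1/4}$, so this bound and $\mathbb P\{E^c\}$ add up to at most $A^{-4}$.

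Finally, Part 1 gives $\mathbb E|w_t(0)-w_t'(0)|^2=O(K^2)$. The Cauchy-Schwarz inequality yields $\mathbb E|w_t(0)-w_t'(0)|=O(A^{-5/3})$, which is at most $1/A$ for large $A$. □

## B Appendix: Proof of Lemma 8

Let $I=[x_0,1]$ and fix $b\in(0,c)$. Let $\psi$ be a continuously differentiable function on $[x_0,2]$ with

$$\psi'>0,\qquad\psi(x_0)<0,\qquad\psi(2)<b.$$

For a given $x>x_0$, we can choose $b$ and $\psi$ so that $\psi(x)$ is arbitrarily close to $c$. It thus suffices to prove that $\liminf_kv_k\ge\psi$ on $I$.

We let the iterations occur at the times of an independent Poisson process of rate one. For $a>0$, we define an auxiliary process $\underline v$ on $I$ with values in $[0,b]$. At each observation $(X,\omega)$ with $X\in I$, it applies $\Pi_{X,M}$ with

$$M=\max\big\{0,\min\{b,\ \underline v(X)+a\,[q(X,\omega)-c]\}\big\}.\tag{12}$$

**Lemma 10** *There are constants $\gamma,C,a_0>0$ with the following property. Let $a\le a_0$, $r\ge0$, $\underline v_0\ge\psi-r$ and $r_s=(r-\gamma a^2s)^+$. For every $S\ge1$, with probability at least $1-CSa^{-1}e^{-1/(C\sqrt a)}$, we have $\underline v_s\ge\psi-r_s-\sqrt a$ on $I$ for all $s\le S$.*

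**Proof** We define

$$\Psi(s,x)=\mathbb E\big\{e^{\mu[\psi(x)-r_s-\underline v_s(x)]/a}\big\},\qquad\bar\Psi(s)=\sup_{x\in I}\Psi(s,x),$$

and show that $\bar\Psi$ is bounded uniformly in $s$, $r$ and small $a$. If $\psi(x)\le0$, then $\Psi(s,x)\le1$. We therefore consider states with $\psi(x)>0$, which are bounded away from $x_0$.

There is $\rho>0$ such that each set $[x-\rho,x+\rho]\cap I$ lies in some $O_i$. Given $x$, choose such an $i$ and let $(t,\kappa)$ satisfy (6) for $d_i(\omega)$. Only finitely many pairs $(t,\kappa)$ are needed. We put $\tau=t\,\psi'(x)/a$ and first assume that $s\ge\tau$.

**Step 1** Start a process $\hat v$ on $[x_0,2]$ at time $s-\tau$ from

$$\hat\psi=\psi-\kappa\,|\psi-\psi(x)|.$$

It uses the observations in $I$ and independent additional observations on $(1,2]$ with the same intensity. Its level is $M=\min\{b,\hat v(X)+ad\}$, where $d=d_i(\omega)$ if $|X-x|\le\rho$ and $d=-1$ otherwise. We claim that, for all small $a$ and uniformly in $x$,

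$$\mathbb E\big\{e^{\mu[\psi(x)-\hat v_s(x)]/a}\big\}\le\kappa/20.\tag{13}$$

To see this, measure positions from $x$ in units of $a/\psi'(x)$, time in units of $\psi'(x)/a$, and values from $\psi(x)$ in units of $a$. The rescaled process has unit intensity and duration $t$. Its sizes lie in $[-1,1]$, because the ceiling $b$ only reduces positive sizes. Its initial slope is at least $\min\psi'/(2\max\psi')$. By Lemma 3, its final value at zero has uniformly bounded exponential moments of every order.

Fix a large integer $A$. As $a\to0$, the following statements hold uniformly in $x$.

- The rescaled window $[-A,A]$ corresponds to a subset of $[x-\rho,x+\rho]\cap[x_0,2]$.
- The rescaled initial function tends to $u_\kappa$ uniformly on this window.
- The rescaled ceiling tends to infinity. By Part 1 of Lemma 3 at the point $A$, the probability that it alters a size in the window tends to zero.

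By Part 2 of Lemma 3 and (O1), outside an event of probability $A^{-4}+o(1)$, the final value at zero is within $o(1)$ of that of Algorithm 2 on $[-A,A]$ with initial function $u_\kappa$ and sizes $d_i(\omega)$. We bound the contribution of the exceptional event by the Cauchy-Schwarz inequality. Letting $a\to0$ and then $A\to\infty$, the left side of (13) tends to the left side of (6). This proves (13).

**Step 2** Let

$$H=\sup_{y\in I}\,[\hat\psi(y)-r_{s-\tau}-\underline v_{s-\tau}(y)]^+.$$

At time $s-\tau$, we have $\underline v\ge\hat v-r_{s-\tau}-H$ on $I$. An observation in $I$ preserves this inequality by (O1), since $q-c\ge d$ and $r_{s-\tau}+H\ge0$. An observation in $(1,2]$ preserves it by (O2). The variable $H$ is independent of $\hat v_s$, so (13) gives

$$\Psi(s,x)\le\frac{\kappa}{20}\,e^{\mu\gamma t\psi'(x)}\,\mathbb E\{e^{\mu H/a}\}.$$

We partition $I$ into the sets $I_j=\{y:j\le\mu[\psi(y)-\psi(x)]/a<j+1\}$ for integers $j$. Let $y_j$ be the left endpoint of a nonempty $I_j$. For $y\in I_j$, we have $\underline v(y)\ge\underline v(y_j)$ and

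$$\mu\hat\psi(y)/a\le\mu\psi(y_j)/a+1-\kappa(|j|-1).$$

Consequently,

$$\mathbb E\{e^{\mu H/a}\}\le1+e^{1+\kappa}\sum_je^{-\kappa|j|}\,\bar\Psi(s-\tau)\le1+\frac{12}{\kappa}\,\bar\Psi(s-\tau).$$

We choose $\gamma$ so that $e^{\mu\gamma t\psi'(x)}\le3/2$ for all $x$ and $i$. Then

$$\Psi(s,x)\le\tfrac1{10}+\tfrac9{10}\,\bar\Psi(s-\tau).\tag{14}$$

**Step 3** If $s<\tau$, then we compare $\underline v$ with the process that starts from $\psi-r$ and has all sizes equal to $-a$. The same rescaling and Part 1 of Lemma 3 give $\Psi(s,x)\le C_1$, where $C_1\ge1$ does not depend on $a$, $r$, $s$ or $x$. For fixed $a$, the durations $\tau$ are bounded away from zero. Induction through (14) thus gives $\bar\Psi(s)\le C_1$ for all $s$.

Take a grid of $O(1/a)$ states in $I$, including its endpoints, with increments of $\psi$ at most $a$. By Markov's inequality, outside an event of probability $O(Sa^{-1}e^{-\mu/(3\sqrt a)})$, we have $\underline v_s\ge\psi-r_s-\sqrt a/3$ at all grid points and integer times up to $S$.

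Outside a further event of probability $O(Se^{-1/(3\sqrt a)})$, each of the intervening unit time intervals contains at most $1/(3\sqrt a)$ observations. Each observation changes $\underline v$ by at most $a$. At all states and times up to $S$, the shortfall from $\psi-r_s$ is then at most $2\sqrt a/3+a+\gamma a^2$, which is at most $\sqrt a$ for small $a$. □

We now complete the proof of Lemma 8. Let $S_j=(1+\epsilon)^j$ and $a_j=\alpha_{\lceil S_j\rceil}/2$. By (A2) and the strong law for the Poisson process, we can choose $\epsilon>0$ such that, w.p.1 for all large $j$, every iteration $k$ in the time interval $(S_j,S_{j+1}]$ satisfies

$$|\alpha_k/2-a_j|\le(c-b)\,a_j.\tag{15}$$

By (A2), we have $a_j=S_j^{-\beta+o(1)}$. By (A2) and (A3), we have $\sum_ja_j^2(S_{j+1}-S_j)=\infty$.

Fix a large $j_0$. Start $\underline v$ from zero at time $S_{j_0}$ and use $a=a_j$ during $(S_j,S_{j+1}]$. If (15) holds for all $j\ge j_0$, then Algorithm 1 stays above $\underline v$ on $I$. Indeed, observations to the left of $I$ do not lower it there. For an observation in $I$, we have $M_k\ge0$ and, by induction,

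$$M_k\ge\underline v(X_k)+\frac{\alpha_k}{2}\,[\eta_k-b]\ge\underline v(X_k)+a_j\,[\eta_k-c].$$

Thus, $M_k$ is at least the level in (12).

Define $r(j_0)=1$ and

$$r(j+1)=\big[r(j)-\gamma a_j^2(S_{j+1}-S_j)\big]^++\sqrt{a_j}.$$

Since $\sum_j\sqrt{a_j}<\infty$, the positive part vanishes infinitely often. After it vanishes at $j$, all later terms are at most $\sum_{i\ge j}\sqrt{a_i}$. Hence $r(j)\to0$.

Applying Lemma 10 successively, we have $\underline v\ge\psi-r(j)-\sqrt{a_j}$ throughout $(S_j,S_{j+1}]$ for every $j\ge j_0$, except with probability at most

$$\sum_{j\ge j_0}CS_{j+1}\,a_j^{-1}e^{-1/(C\sqrt{a_j})}.$$

As $j_0\to\infty$, both this sum and the probability that (15) fails for some $j\geq j_0$ tend to zero. Therefore, $\liminf_kv_k\ge\psi$ on $I$ w.p.1. □

## C Appendix: Proof of Part 2 of Proposition 1

Let $\Lambda$ be the supremum of $\alpha_{k_1}+\dots+\alpha_{k_n}$ over all chains with $k_1<\dots<k_n$ and $X_{k_1}\le\dots\le X_{k_n}$. We first show that $\Lambda<\infty$ w.p.1.

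Consider the block of iterations $2^j\le k<2^{j+1}$. The expected number of chains of length $n$ in this block whose positions span at most $\ell$ is bounded by

$$\binom{2^j}{n}\frac{n\,\ell^{n-1}}{n!}\le\frac n\ell\Big(\frac{e^22^j\ell}{n^2}\Big)^n.$$

For $\ell=n^2/(e^32^j)$, this is at most $e^32^je^{-n}$, which is summable over $n>j\ge0$. By the Borel-Cantelli lemma, w.p.1 for all large $j$, every chain in block $j$ with span $\ell$ has at most $j+\sqrt{e^32^j\ell}$ points.

The spans of the parts of one chain in different blocks add up to at most one. Let $a_j$ be the largest step size in block $j$. By the Cauchy-Schwarz inequality, the contribution of the large blocks to $\Lambda$ is at most

$$\sum_jj\,a_j+\Big(e^3\sum_j2^ja_j^2\Big)^{1/2}.$$

This is finite by (A2) and $\sum_k\alpha_k^2<\infty$.

Let $U=\max q$ and let $v_1<U$ be constant. If iteration $k$ raises the value at $x$, then $X_k\le x$ and the new value is $M_k$. Moreover,

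$$U-M_k\ge(1-\alpha_k/2)\,[U-v_k(X_k)]\ge e^{-\alpha_k}\,[U-v_k(X_k)].$$

By induction, $U-v_k(x)\ge(U-v_1)e^{-\Lambda_k(x)}$, where $\Lambda_k(x)$ is the largest weight of a possibly empty chain with $k_n<k$ and $X_{k_n}\le x$. Hence $v_k\le U-(U-v_1)e^{-\Lambda}$ for all $k$. Since $\Lambda$ is finite and does not depend on $v_1$, the result follows by taking $v_1$ sufficiently negative. □

## D Appendix: Proof of Part 2 of Proposition 2

By scaling, we may assume that $\eta$ takes values in $[0,1]$ and is not identically zero.

**Upper bound** Let $b=\sqrt{2\,\mathbb E\{\eta^2\}}$. It suffices to show that $\theta\{\eta\}\le2b$, and we may assume that $2b<1$. Let $G$ be the distribution of $D=\eta-2b$.

For an increasing function $u$ on $I$ and $d\ge0$, define

$$\Phi(d)=\int_I\int_I\big(d-|u(x)-u(y)|\big)^+\,\mathrm dx\,\mathrm dy=\int_\Re\big|\{x:z\le u(x)<z+d\}\big|^2\,\mathrm dz,$$

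where the bars in the last integral denote Lebesgue measure. The function $\Phi$ is increasing, and the Cauchy-Schwarz inequality gives $\Phi(nb)\le n^2\Phi(b)$ for positive integers $n$. By (1),

$$\int_I\int_I[T_{X,d}u-u](x)\,\mathrm dx\,\mathrm dX=\tfrac12\operatorname{sgn}(d)\,\Phi(|d|).$$

If $D>0$, then $\lceil D/b\rceil\le\eta/b$. Also, $\mathbb P\{D\le-b\}\ge1/2$ by Markov's inequality. The drift of $\int_Iw_s$ in Algorithm 2 is therefore at most

$$\tfrac12\,\Phi(b)\,\big[\mathbb E\{\eta^2\}/b^2-\tfrac12\big]=0.$$

Take $I=[-A,A]$ and $w_0=u_0$, so that $\int_I\mathbb E\{w_t(x)-x\}\,\mathrm dx\le0$. By Lemma 3, the integrand is uniformly bounded and tends to $m_G(t)$ as the distance from $x$ to the endpoints grows. Dividing by $2A$ and letting $A\to\infty$ gives $m_G(t)\le0$. Thus, $G$ is not rising, and (7) gives $\theta\{\eta\}\le2b$.

**Lower bound** For $p\in(0,1]$ and $\epsilon\in(0,1)$, put $a=\epsilon\sqrt p$. Let $D$ equal $1$ with probability $p$ and $-a$ otherwise. We claim that $D$ is $10$-lifting for a sufficiently small $\epsilon$ that does not depend on $p$.

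Take $\kappa=1/2$ and $t=40/p$. Run Algorithm 2 from $u=u_{1/2}$ on $[-A,A]$ with $A\ge2$. Let $\underline w$ use the same points with all sizes equal to $-a$, and let $\zeta(y)=u(y)-\underline w_t(y)\ge0$. Then $w_s(y)\ge u(y)-\zeta(y)$ for all $s\le t$. Part 1 of Lemma 3, applied to $\underline w/a$, gives

$$\mathbb P\{\zeta(y)>z\}\le4e^{-z/\epsilon}\qquad\text{for }z\ge80e^3\epsilon^2.$$

Hence, as $\epsilon\to0$, we have $\zeta(y)\to0$ in probability and $\mathbb E\{e^{10\zeta(y)}\}\to1$. These limits, and those below, are uniform in $p$ and $A$.

Let $L$ be the largest length of a chain in $[0,2]\times[0,t]$ whose positions decrease with time. By (11) with $n=\lceil1/(10a)\rceil$,

$$\mathbb P\{aL\ge1/10\}\le(8000e^2\epsilon^2)^n\to0.$$

With probability $1-e^{-5}$, a point of size one arrives in $[-1/8,0]$ by time $t$. Just after the first such point, the process on $[0,2]$ is at least

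$$B=\min\{13/16-\zeta(-1/8),\ 1-\zeta(2)\}.$$

Later pushes to the left of zero do not lower it there. A push to the right of $2$ has level at least $B$, since $w_s(2)\ge1-\zeta(2)$ at all times. On $[0,2]$, the process therefore stays above $B$ plus a process started from zero with all sizes equal to $-a$. It follows that $w_t(0)\ge B-aL$.

Consequently, $w_t(0)\ge1/2$ with probability at least $1-e^{-5}-o(1)$. Since $w_t(0)\ge-\zeta(0)$ always holds,

$$\mathbb E\{e^{-10w_t(0)}\}\le2e^{-5}+o(1)\le1/50$$

for small $\epsilon$. Letting $A\to\infty$ gives (6) and proves the claim.

Finally, let $y>0$ with $p=\mathbb P\{\eta\ge y\}>0$, and put $c=ay/2$. Taking $D=1$ exactly when $\eta\ge y$, we have $\eta-c\ge(y/2)D$. Multiplying positions and values by $y/2$ and time by $2/y$ preserves both the Poisson intensity and $u_{1/2}$. Hence $(y/2)D$ is $(20/y)$-lifting. Lemma 8 gives $\theta\{\eta\}\ge c=\epsilon y\sqrt p/2$, which proves the lower bound with $c_0=\epsilon/2$. □
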